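# Proximal Point Algorithm with Rarely Used Accretive Operators: Exact Waiting Times in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a viscosity proximal point algorithm with errors for countably many accretive operators and a pointwise convergent sequence of nonexpansive mappings. The space is uniformly convex with a uniformly Gâteaux differentiable norm. Our strong convergence theorem contains that of Promluang, Sitthithakerngkiet and Kumam. When the nonexpansive mappings are, for example, uniformly averaged, it also allows each operator to stay unused for longer and longer periods, whose length is controlled by a new modulus of the space. For anchor weights $1/(n+1)$, one resolvent per step and arbitrary countable families, we determine the admissible waiting times exactly. They are $o(\sqrt n)$ in $L^p(0,1)$, Sobolev, mixed-norm and Schatten spaces with exponents in $(1,\infty)$. They are $o(n^{1/q})$ in the class of uniformly smooth $q$-uniformly convex spaces. In the class of all uniformly convex and uniformly smooth spaces, only bounded waiting times are admissible.

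**Keywords:** proximal point algorithm; accretive operator; nonexpansive mapping; uniform convexity; complex interpolation.

**AMS Subject Classification:** 47H06; 47H09; 47J25; 46B20.

## 1 Introduction

Many problems in optimization and nonlinear analysis ask for a zero of an accretive operator $A$. The basic method is the *proximal point algorithm* of Martinet [10] and Rockafellar [15],
$$x_{n+1}=J^A_{r_n}x_n+e_n,\qquad J_r^A=(I+rA)^{-1}.$$
Its convergence is in general only weak. Strong convergence is obtained by adding an anchor, as in Halpern [7], or a contraction $f$, as in the viscosity method of Moudafi [11] and Xu [21].

In 2016, Promluang, Sitthithakerngkiet and Kumam [13] considered operators $A_1,A_2,\dots$, nonexpansive mappings $S_1,S_2,\dots$ and the iteration
$$x_{n+1}=\alpha_{n,0}f(x_n)+\sum_{i=1}^\infty\alpha_{n,i}S_nJ_{r_n}^{A_i}x_n+e_n.$$
Their Theorem 1 concerns inverse strongly accretive operators in a uniformly convex, 2-uniformly smooth space with a weakly continuous duality mapping. It requires $\alpha_{n,i}\to\alpha_i>0$ for every $i\ge1$, and summable increments of $\alpha_{n,0}$, $r_n$ and $S_n$.

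Later, Aoyama and Toyoda [2] proved strong convergence for strongly nonexpansive sequences in uniformly convex spaces with a uniformly Gâteaux differentiable norm. In their theorem for countable families, the weight of each mapping is bounded away from zero. The recent Hilbert space theorem of Sulaver [17] has a similar lower bound. For cyclic and related selection methods in Hilbert spaces, see Bauschke [3] and Hirstoaga [8].

An algorithm can evaluate only finitely many resolvents in one step, so it is natural to ask how long an operator may stay unused. For products without an anchor in Hilbert spaces, Tseng [19] allowed cycles of growing length. A Cauchy–Schwarz estimate of his type permits waiting times $o(\sqrt n)$ in a Hilbert space when $\alpha_{n,0}=1/(n+1)$. We do not regard that case as our contribution. In $L^p$ with $p>2$, the corresponding estimate gives only $o(n^{1/p})$.

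In this paper we determine how the answer depends on the space. We introduce a *chain modulus*, which measures the least loss of squared norm incurred in travelling a given distance in $N$ steps. Theorem 1 proves convergence under a condition on this modulus, and it contains [13, Theorem 1]. Theorem 2 estimates the modulus. For $\alpha_{n,0}=1/(n+1)$, $S_n=I$, one resolvent per step and arbitrary countable families, Theorem 3 gives the following necessary and sufficient conditions.

| Space or class of spaces | Admissible waiting times |
|---|---|
| $\ell_p$, $L^p(0,1)$, $W^{m,p}$, $L^p(L^r)$, Schatten classes ($1<p,r<\infty$) | $o(n^{1/2})$ |
| all uniformly smooth $q$-uniformly convex spaces | $o(n^{1/q})$ |
| all uniformly convex spaces with $q$-uniformly convex dual | $o(n^{1/q})$ |
| all uniformly convex and uniformly smooth spaces | bounded |

Thus these classical spaces behave like a Hilbert space, even when their moduli of convexity and smoothness are both poor. On the other hand, an arbitrarily small change of the norm of $\ell_2$ can rule out any prescribed unbounded growth. The examples proving necessity are given in Section 4.

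## 2 Preliminaries

Let $E$ be a real Banach space with normalized duality mapping $J$ and modulus of convexity $\delta_E$. If the norm is uniformly Gâteaux differentiable, then $J$ is single-valued and uniformly norm-to-weak* continuous on bounded sets. For $q\ge2$, the space is *$q$-uniformly convex* if $\delta_E(t)\ge ct^q$ for some $c>0$. The dual $E^*$ is $q$-uniformly convex exactly when $E$ is $\frac q{q-1}$-uniformly smooth.

For any norm put
$$\Delta(x,y)=\|x\|^2+\|y\|^2-2\Big\|\frac{x+y}2\Big\|^2,\qquad \Delta'(x,y)=\Big(\frac{\|x\|+\|y\|}2\Big)^2-\Big\|\frac{x+y}2\Big\|^2 .$$
In a smooth space we use Alber's functional [1],
$$\phi(x,y)=\|x\|^2-\|y\|^2-2\langle x-y,Jy\rangle .$$
The inequality $\|y+z\|^2\ge\|y\|^2+2\langle z,Jy\rangle$, with $z=(x-y)/2$, gives
$$\phi(x,y)\ge\Delta(x,y)=\tfrac12(\|x\|-\|y\|)^2+2\Delta'(x,y).\tag{2.1}$$
Directly from the definition,
$$\phi(x,y)\le4\|x-y\|\qquad(\|x\|,\|y\|\le1).\tag{2.2}$$
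If $v=\sum\lambda_iv_i$ is a convex combination of a bounded sequence, then
$$\sum\lambda_i\phi(v_i,v)=\sum\lambda_i\|v_i\|^2-\|v\|^2.\tag{2.3}$$

**Definition 1.** The *chain modulus* of a smooth space $E$ is
$$\Lambda_E(\epsilon,N)=\inf\Big\{\sum_{l=1}^N\phi(z_{l-1},z_l):\ \|z_l\|\le1,\ \|z_N-z_0\|\ge\epsilon\Big\},\qquad0<\epsilon\le1 .$$
We write $\omega(\epsilon)=\Lambda_E(\epsilon,1)$.

The modulus is nonincreasing in $N$, and $\omega(\epsilon/N)\le\Lambda_E(\epsilon,N)\le1$. The next lemma is standard.

**Lemma 1.** *Let $\|y\|\le\|x\|$, $t=\|x-y\|>0$ and $\|x\|-\|y\|\le t/2$. Then $\|y\|\ge t/4$ and*
$$\Delta'(x,y)\ge\|y\|^2\,\delta_E\big(t/(2\|y\|)\big).$$
*Consequently, $\omega>0$ if $E$ is smooth and uniformly convex. If $E$ is smooth and $q$-uniformly convex, then $\phi(x,y)\ge c\|x-y\|^q$ on the unit ball for some $c>0$.*

*Proof.* The point $x'=\|y\|x/\|x\|$ satisfies $\|x'\|=\|y\|$ and $\|x'-y\|\ge t/2$. Hence $\|y\|\ge t/4$ and
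$$\Big\|\frac{x+y}2\Big\|\le\Big\|\frac{x'+y}2\Big\|+\frac{\|x\|-\|y\|}2\le\frac{\|x\|+\|y\|}2-\|y\|\,\delta_E\Big(\frac t{2\|y\|}\Big).$$
This gives the bound for $\Delta'$. The consequences follow from (2.1), whose first summand handles the case $\|x\|-\|y\|>t/2$. $\square$

Let $C\subset E$ be nonempty, closed and convex. An operator $A\subset E\times E$ is *accretive* if $\langle v-v',J(x-x')\rangle\ge0$ for all $(x,v),(x',v')\in A$. We say that $A$ *acts on $C$* if $C\subset R(I+rA)$ and $J_r^A(C)\subset C$ for every $r>0$.

In that case $J_r^A$ is nonexpansive, and its fixed points are the zeros of $A$. For $x\in C$ and $p\in A^{-1}(0)$,
$$\phi(x-p,J_r^Ax-p)\le\|x-p\|^2-\|J_r^Ax-p\|^2,\tag{2.4}$$
$$\|x-J_1^Ax\|\le(2+1/r)\|x-J_r^Ax\|.\tag{2.5}$$
Indeed, put $y=J_r^Ax$, so that $v=(x-y)/r\in Ay$. Then $\langle x-y,J(y-p)\rangle\ge0$, which gives (2.4). Also $y=J_1^A(y+v)$, so $\|y-J_1^Ay\|\le\|v\|$, which gives (2.5).

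We also use three known results.

**Lemma 2.** [14], [2, Lemma 2.3] *Let $E$ be uniformly convex with a uniformly Gâteaux differentiable norm. Let $T:C\to C$ be nonexpansive with $Fix(T)\ne\emptyset$. Then there is a unique sunny nonexpansive retraction $Q$ of $C$ onto $Fix(T)$. For $u\in C$, the solution of $z_t=tu+(1-t)Tz_t$ converges strongly to $Qu$ as $t\downarrow0$.*

**Lemma 3.** [5] *Let $E$ be strictly convex, and let $T_i:C\to C$ be nonexpansive mappings with a common fixed point. If $\lambda_i>0$ and $\sum\lambda_i=1$, then $\sum\lambda_iT_i$ is nonexpansive and its fixed point set is $\bigcap Fix(T_i)$.*

**Lemma 4.** [20] *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-t_n)s_n+t_nb_n+\sigma_n$. Suppose that $t_n\in[0,1]$, $\sum t_n=\infty$, $\limsup b_n\le0$, $\sigma_n\ge0$ and $\sum\sigma_n<\infty$. Then $s_n\to0$.*

## 3 Main Result

Write $a_n=\alpha_{n,0}$. For a finite interval $I\subset\mathbb N$ with $|I|$ elements, put
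$$a(I)=\sum_{n\in I}a_n,\qquad \alpha_i(I)=\sum_{n\in I}\alpha_{n,i}.$$
We call a nonnegative sequence *negligible* if it is the sum of a summable sequence and a sequence that is $o(a_n)$.

**Theorem 1.** *Let $E$ be uniformly convex with a uniformly Gâteaux differentiable norm, and let $C\subset E$ be nonempty, closed and convex. Let $A_1,A_2,\dots$ be accretive operators acting on $C$. Let $S_n:C\to C$ be nonexpansive mappings converging pointwise to $S$. Assume that*
$$F:=Fix(S)\cap\bigcap_{i\ge1}A_i^{-1}(0)\ne\emptyset\qquad\text{and}\qquad F\subset\bigcap_{n\ge1}Fix(S_n).$$
*Let $f:C\to C$ be a contraction with constant $k<1$, and let $\{x_n\}\subset C$ satisfy*
$$x_{n+1}=a_nf(x_n)+\sum_{i=1}^\infty\alpha_{n,i}S_nJ_{r_n}^{A_i}x_n+e_n,\tag{3.1}$$
*where $a_n\in(0,1)$, $\alpha_{n,i}\ge0$, $a_n+\sum_{i\ge1}\alpha_{n,i}=1$ and $e_n\in E$. Suppose that:*

*(a) $a_n\to0$ and $\sum a_n=\infty$;*

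*(b) for each $i\ge1$ there is a partition of $\mathbb N$ into consecutive finite intervals $I_1,I_2,\dots$, which may depend on $i$, such that $\alpha_i(I_j)/a(I_j)\to\infty$;*

*(c) $\inf r_n>0$;*

*(d) $\{\|e_n\|\}$ is negligible.*

*Suppose also that one of the following holds.*

*(I) All intervals in (b) are singletons, and $\{|a_{n+1}-a_n|\}$ is negligible.*

*(II) There is $\Gamma\ge1$ such that*
$$\phi(x-p,S_nx-p)\le\Gamma\big(\|x-p\|^2-\|S_nx-p\|^2\big)\qquad(n\ge1,\ x\in C,\ p\in F),\tag{3.2}$$
*and each partition in (b) satisfies*
$$\lim_{j\to\infty}\frac{a(I_j)}{\Lambda_E(\epsilon,4|I_j|)}=0\qquad(0<\epsilon\le1).\tag{3.3}$$

*Then $\{x_n\}$ converges strongly to the unique point $p=Q_Ff(p)$, where $Q_F$ is the sunny nonexpansive retraction of $C$ onto $F$.*

*Proof.* **Step 1.** We reduce to a constant anchor without errors, following Suzuki [18]. By Lemma 3, the mapping
$$T=\tfrac12S+\sum_{i\ge1}2^{-i-1}J_1^{A_i}$$
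is nonexpansive on $C$ and $Fix(T)=F$. So $Q_F$ exists by Lemma 2, and the contraction $Q_Ff$ has a unique fixed point $p$. Discarding finitely many terms, we assume $a_n\le1/2$. Put $u=f(p)$, $y_1=x_1$ and
$$V_n=\sum_{i\ge1}\frac{\alpha_{n,i}}{1-a_n}S_nJ_{r_n}^{A_i},\qquad y_{n+1}=a_nu+(1-a_n)V_ny_n .$$
Each $V_n$ is nonexpansive and fixes $p$. Therefore
$$\|x_{n+1}-y_{n+1}\|\le(1-(1-k)a_n)\|x_n-y_n\|+ka_n\|y_n-p\|+\|e_n\|.$$
By Lemma 4 it suffices to prove that $y_n\to p$.

After a translation and a dilation, $p=0$ and $\|u\|,\|y_1\|\le1$. Then the points $y_n$, $v_{n,i}:=J_{r_n}^{A_i}y_n$, $S_nv_{n,i}$ and $v_n:=V_ny_n$ all lie in the unit ball.

**Step 2.** We estimate the loss $d_n=(1-a_n)(\|y_n\|^2-\|v_n\|^2)\ge0$. Put
$$\Pi_{m,n}=\prod_{n<l\le m}(1-a_l),\qquad M_m(\xi_n)=\sum_{n=1}^ma_n\Pi_{m,n}\xi_n .$$
We have $M_m(1)=1-\Pi_{m,0}$, and $\Pi_{m,n}\to0$ as $m\to\infty$ for each $n$. Iterating the inequality $\|y_{n+1}\|^2\le a_n+(1-a_n)\|y_n\|^2-d_n$ gives $\sum_{n\le m}\Pi_{m,n}d_n\le1$. Hence
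$$\varepsilon_n\to0\quad\Longrightarrow\quad\sum_{n\le m}\Pi_{m,n}\,|\varepsilon_n|\,(a_n+d_n)\to0.\tag{3.4}$$
In particular, $M_m(a_n)\to0$ and $M_m(d_n)\to0$.

By (2.3),
$$d_n=\sum_{i\ge1}\alpha_{n,i}\Big[\big(\|y_n\|^2-\|v_{n,i}\|^2\big)+\big(\|v_{n,i}\|^2-\|S_nv_{n,i}\|^2\big)+\phi(S_nv_{n,i},v_n)\Big].$$
The three summands are nonnegative, so (2.4) gives
$$d_n\ge\sum_{i\ge1}\alpha_{n,i}\,\phi(y_n,v_{n,i}).\tag{3.5}$$

In case (II), the same identity and (3.2) show that for each $n$ there is an index $i$ with
$$\phi(y_n,v_{n,i})+\phi(v_{n,i},S_nv_{n,i})+\phi(S_nv_{n,i},v_n)\le2\Gamma d_n .$$
Moreover, $\phi(v_n,y_{n+1})\le8a_n$ by (2.2). So one iteration is a chain of four steps whose cost is at most $2\Gamma d_n+8a_n$. Joining these chains, we obtain in case (II), for $n<n'$,
$$\|y_n-y_{n'}\|\ge\epsilon\quad\Longrightarrow\quad\Lambda_E(\epsilon,4(n'-n))\le\sum_{l=n}^{n'-1}(2\Gamma d_l+8a_l).\tag{3.6}$$

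**Step 3.** We show that $M_m(\xi_n)\to0$, where $i$ is fixed and $\xi_n=\|y_n-J_1^{A_i}y_n\|\le2$.

Let $\{I_j\}$ be the partition belonging to $i$, and write $d(I_j)=\sum_{n\in I_j}d_n$. In both cases $a(I_j)\to0$. Fix $\epsilon\in(0,1]$, and call $I_j$ *bad* if $\xi_n\ge3\epsilon$ for some $n\in I_j$. We claim that there are $\varepsilon_j\to0$ such that
$$a(I_j)\le\varepsilon_j\,d(I_j)\quad\text{for all bad }I_j\text{ with }j\text{ large}.\tag{3.7}$$

Suppose first that $\{y_n:n\in I_j\}$ has diameter less than $\epsilon$. This is always so in case (I). Then $\xi_n\ge\epsilon$ throughout $I_j$. By (2.5), $\|y_n-v_{n,i}\|\ge\epsilon'$ on $I_j$, where $\epsilon'=\epsilon/(2+1/\inf r_n)$. Hence $d(I_j)\ge\omega(\epsilon')\alpha_i(I_j)$ by (3.5), and (b) gives (3.7).

Otherwise we are in case (II), and (3.6) gives $\Lambda_E(\epsilon,4|I_j|)\le2\Gamma d(I_j)+8a(I_j)$. By (3.3), for large $j$ this implies $\Lambda_E(\epsilon,4|I_j|)\le4\Gamma d(I_j)$. A second use of (3.3) gives (3.7).

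If $I_j\subset[1,m]$ and $a(I_j)\le1/2$, then the numbers $\Pi_{m,n}$ with $n\in I_j$ differ by a factor of at most 2. For a bad interval of this kind, with $j$ large, (3.7) yields
$$\sum_{n\in I_j}a_n\Pi_{m,n}\le2\varepsilon_j\sum_{n\in I_j}\Pi_{m,n}d_n .$$
By (3.4), the total weight of these intervals in $M_m$ tends to zero. So does the weight of any fixed interval, and that of the interval containing $m$. Hence $\limsup_mM_m(\xi_n)\le3\epsilon$, as required.

**Step 4.** We show that every bounded uniformly continuous function $\Psi$ on the unit ball satisfies
$$M_m\big(\Psi(y_{n+1})-\Psi(y_n)\big)\to0.\tag{3.8}$$

In case (I), for $n<m$,
$$|a_{n+1}\Pi_{m,n+1}-a_n\Pi_{m,n}|\le2\Pi_{m,n}\big(|a_{n+1}-a_n|+a_na_{n+1}\big).$$
The sum over $n<m$ tends to zero, by (3.4) and by dominated convergence for the summable part. The boundary weights $a_1\Pi_{m,1}$ and $a_m$ also tend to zero. Summation by parts gives (3.8).

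In case (II), (3.6) gives
$$\|y_{n+1}-y_n\|\le\epsilon+\frac{2(2\Gamma d_n+8a_n)}{\Lambda_E(\epsilon,4)}.$$
Hence $M_m(\|y_{n+1}-y_n\|)\to0$, and (3.8) follows.

**Step 5.** We finish with a weighted form of the argument of Shioji and Takahashi [16]. By (3.5),
$$\|y_{n+1}-S_ny_n\|\le2a_n+\sum_{i\ge1}\alpha_{n,i}\|v_{n,i}-y_n\|\le2a_n+\epsilon+\frac{2d_n}{\omega(\epsilon)}.$$
Thus $M_m(\|y_{n+1}-S_ny_n\|)\to0$. For fixed $z\in C$ we have
$$\|y_{n+1}-Sz\|\le\|y_n-z\|+\|y_{n+1}-S_ny_n\|+\|S_nz-Sz\|,$$
$$\|y_n-J_1^{A_i}z\|\le\|y_n-z\|+\|y_n-J_1^{A_i}y_n\|.$$
Square these inequalities and apply $M_m$, using (3.8) for the first and Step 3 for the second. Since $\|\cdot\|^2$ is convex and $\|J_1^{A_i}z\|\le\|z\|$ for all $i$, we get
$$\limsup_mM_m\big(\|y_n-Tz\|^2-\|y_n-z\|^2\big)\le0 .$$

Now take $z=z_t$ from Lemma 2. Since $z_t-Tz_t=\frac t{1-t}(u-z_t)$,
$$\frac{2t}{1-t}\langle u-z_t,J(y_n-z_t)\rangle\le\|y_n-Tz_t\|^2-\|y_n-z_t\|^2 .$$
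So $\limsup_mM_m(\langle u-z_t,J(y_n-z_t)\rangle)\le0$ for each $t$. As $t\downarrow0$ we have $z_t\to Q_Fu=0$, and this pairing tends to $\langle u,Jy_n\rangle$ uniformly in $n$. Together with (3.8), this gives
$$\limsup_mM_m(\langle u,Jy_{n+1}\rangle)\le0.$$
Finally, iterating $\|y_{n+1}\|^2\le(1-a_n)\|y_n\|^2+2a_n\langle u,Jy_{n+1}\rangle$ yields
$$\|y_{m+1}\|^2\le\Pi_{m,0}+2M_m(\langle u,Jy_{n+1}\rangle).$$
Hence $y_m\to0$. $\square$

*Remark 1.* Condition (3.2) holds for $S_n=I$, and for resolvents by (2.4). By (2.3) it also holds for $S_n=(1-\tau_n)I+\tau_nR_n$ with $R_n$ nonexpansive and $0<\tau_n\le\tau<1$.

To apply (3.3) we need lower bounds for the chain modulus. Following Pisier [12], a *$\theta$-Hilbertian space* is here a complex interpolation space $[X_0,H]_\theta$, where $H$ is a Hilbert space and $0<\theta<1$. We regard it as a real space. Such spaces are uniformly convex and uniformly smooth [12].

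The spaces $L^p(L^r)$ and the Schatten classes $\mathcal S_p$ are $\theta$-Hilbertian for small $\theta$ when $1<p,r<\infty$. Real $L^p$ spaces and the Sobolev spaces $W^{m,p}$, with norm $(\sum\|D^\alpha x\|_p^p)^{1/p}$, are closed real subspaces of such spaces. The use of nearly extremal analytic functions below is in the spirit of Daher [6].

**Theorem 2.** *Let $E$ be uniformly convex and smooth.*

*(i) If $E$ or $E^*$ is $q$-uniformly convex, then $\Lambda_E(\epsilon,N)\ge c(\epsilon)N^{1-q}$ with $c(\epsilon)>0$.*

*(ii) If $E$ is a closed subspace of a $\theta$-Hilbertian space, then $\Lambda_E(\epsilon,N)\ge2\theta(\epsilon/2)^{2/\theta}N^{-1}$.*

*Proof.* Let $z_0,\dots,z_N$ be as in Definition 1, and put $\Sigma=\sum_l\phi(z_{l-1},z_l)$.

(i) If $E$ is $q$-uniformly convex, Lemma 1 and Hölder's inequality give $\Sigma\ge c\epsilon^qN^{1-q}$.

Now let $E^*$ be $q$-uniformly convex. It is smooth, and its functional $\phi_*$ satisfies $\phi(x,y)=\phi_*(Jy,Jx)$. The same argument in $E^*$ gives $\Sigma\ge c\|Jz_N-Jz_0\|^qN^{1-q}$. By (2.2) in $E^*$,
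$$4\|Jz_N-Jz_0\|\ge\phi(z_0,z_N)\ge\omega(\epsilon).$$

(ii) Let $\mathcal F$ be Calderón's space of analytic functions on the strip for the couple $(X_0,H)$, so that $\|x\|=\inf\{\|G\|_{\mathcal F}:G(\theta)=x\}$. Let $\mu_0,\mu_1$ be the harmonic measures of $\theta$ on the two boundary lines. Their masses are $1-\theta$ and $\theta$. Put
$$[G]_0^2=\int\|G(it)\|_{X_0}^2\,d\mu_0(t),\qquad[G]_1^2=\int\|G(1+it)\|_H^2\,d\mu_1(t).$$
By [4, Lemma 4.3.2], $\log\|G(\theta)\|$ is at most the integral of the logarithms of the boundary norms against $\mu_0$ and $\mu_1$. Jensen's inequality therefore gives
$$\|G(\theta)\|^2\le\Big(\frac{[G]_0^2}{1-\theta}\Big)^{1-\theta}\Big(\frac{[G]_1^2}\theta\Big)^\theta\le[G]_0^2+[G]_1^2\le\|G\|_{\mathcal F}^2.\tag{3.9}$$

Fix $\eta>0$, and choose $G_l$ with $G_l(\theta)=z_l$ and $\|G_l\|_{\mathcal F}^2\le\|z_l\|^2+\eta$. Apply (3.9) to $(G_{l-1}+G_l)/2$. Convexity of $[\cdot]_0^2$ and the parallelogram law for $[\cdot]_1$ give
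$$\tfrac12[G_{l-1}-G_l]_1^2\le\Delta(z_{l-1},z_l)+2\eta .$$
By (2.1) and the Cauchy–Schwarz inequality, $[G_0-G_N]_1^2\le2N\Sigma+4N^2\eta$.

Apply the first inequality of (3.9) to $G_0-G_N$, and let $\eta\to0$. We obtain $\epsilon^2\le4^{1-\theta}(2N\Sigma/\theta)^\theta$, which is the assertion. $\square$

Theorem 2 and the positivity of $\Lambda_E$ give the following corollary.

**Corollary 1.** *Condition (3.3) of Theorem 1 holds in each of these cases:*

*(i) $\sup_j|I_j|<\infty$;*

*(ii) $E$ or $E^*$ is $q$-uniformly convex, and $|I_j|^{q-1}a(I_j)\to0$;*

*(iii) $E$ is a closed subspace of a $\theta$-Hilbertian space, and $|I_j|\,a(I_j)\to0$.*

None of these growth rates can be improved. To state this, let $g:\mathbb N\to[1,\infty)$ be nondecreasing. A sequence of indices $\{i(n)\}$ is a *$g$-control* if, for each index $i$, there is a constant $c_i$ such that $i$ occurs in $[n,n+c_ig(n)]$ for every $n$.

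We call $g$ *admissible in $E$* if the iteration
$$x_{n+1}=\frac1{n+1}u+\frac n{n+1}J_1^{A_{i(n)}}x_n\tag{3.10}$$
always converges strongly. Here $C$, the points $u,x_1\in C$, the $g$-control, and the accretive operators $A_1,A_2,\dots$ acting on $C$ with a common zero in $C$ are all arbitrary.

**Theorem 3.** *(i) Let $E$ be a closed subspace of a $\theta$-Hilbertian space, and suppose that $E$ contains some $\ell_p$, $1<p<\infty$, isometrically. Then $g$ is admissible in $E$ if and only if $g(n)=o(\sqrt n)$. This applies to $\ell_p$, $L^p(0,1)$, $W^{m,p}(\Omega)$ with $\Omega$ nonempty and open, $L^p(0,1;L^r(0,1))$ and $\mathcal S_p(\ell_2)$, for $1<p,r<\infty$.*

*(ii) Let $2\le q<\infty$. Then $g$ is admissible in every uniformly smooth $q$-uniformly convex space if and only if $g(n)=o(n^{1/q})$. The same holds for the class of uniformly convex spaces with $q$-uniformly convex dual.*

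*(iii) The function $g$ is admissible in every uniformly convex and uniformly smooth space if and only if it is bounded.*

*In (ii) and (iii), when the condition fails, the space in which $g$ is not admissible can be taken to be $\ell_2$ with a norm arbitrarily close to the usual one.*

*Proof.* For each $i$, split $\mathbb N$ into consecutive intervals $I_j=[n_j,n_j+c_ig(n_j)]\cap\mathbb N$. Then
$$\alpha_i(I_j)\ge\tfrac12,\qquad|I_j|\le(c_i+1)g(n_j),\qquad a(I_j)\le|I_j|/n_j.$$
Sufficiency follows from Theorem 1 and Corollary 1.

Necessity is proved in Section 4. Example 2 treats (i) and the case $q=2$ of (ii). Example 3 treats the remaining cases. The spaces listed in (i) contain $\ell_p$, spanned by disjointly supported functions or by diagonal operators. $\square$

*Remark 2.* Theorem 1 extends [13, Theorem 1] in the following respects. We read that theorem with $J^{A_i}_r(C)\subset C$ and $x_n\in C$, which its iteration needs in order to be defined.

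(a) Case (I) contains it. It removes 2-uniform smoothness, weak continuity of $J$, inverse strong accretivity, and the summability of the increments of $r_n$ and $S_n$. It replaces $\alpha_{n,i}\to\alpha_i>0$ by $\alpha_{n,i}/a_n\to\infty$.

(b) Case (II) allows zero weights on intervals of unbounded length. This is excluded by the weight conditions in [13], [2, Theorem 4.1] and [17].

(c) In the uniformly convex 2-uniformly smooth spaces of [13], Corollary 1(ii) applies with $q=2$, however poor the modulus of convexity is.

*Remark 3.* The necessity statements concern arbitrary countable families of accretive operators. We make no such claim for finite families, or for families with a common constant of inverse strong accretivity.

## 4 Examples

Every linear projection $P$ of norm one is a resolvent. Indeed, $A=R(P)\times\ker P$ is accretive because $\|x\|\le\|x+v\|$ for $(x,v)\in A$, and $J_r^A=P$ for all $r>0$.

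The first example shows that (3.2) cannot be deleted from case (II).

*Example 1.* In the Euclidean plane, let $S_n(s,t)=(s,-t)$ and $f\equiv u=x_1=(1,0)$. Let $J_r^{A_1}=P$ be the orthogonal projection onto the diagonal, and let $A_i=0$ for $i\ge2$. Then $F=\{0\}$.

Take $a_n=1/(n+1)$ and $e_n=0$. Put $\alpha_{n,1}=1-a_n$ for odd $n$, and $\alpha_{n,i}=(1-a_n)2^{1-i}$, $i\ge2$, for even $n$. Conditions (a)–(d) and (3.3) hold with $r_n=1$ and intervals of length two. For odd $n$,
$$(n+2)x_{n+2}=2u+P(nx_n).$$
Hence $x_{2j+1}\to(\frac12,\frac12)$ and $x_{2j}\to(\frac12,-\frac12)$.

The other examples turn a vector through a right angle by many projections, with little loss of norm. This device is familiar from work on products of orthogonal projections, such as [9]. Here we choose the norm so that the turn becomes unusually cheap.

Let $\nu$ be a norm on $\mathbb R^2$ with $\nu(s,t)=\nu(|s|,|t|)$ and $\nu(1,0)=\nu(0,1)=1$. It is nondecreasing in $|s|$ and $|t|$. A *$(K,\lambda)$-ladder* for $\nu$ is a family $z_j,z_j^*\in[0,\infty)^2$, $0\le j\le K$, such that
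$$\nu(z_j)=\nu^*(z_j^*)=\langle z_j,z_j^*\rangle=1,\qquad z_0=z_0^*=(0,1),\qquad z_K=z_K^*=(1,0),$$
and $\langle z_j,z_{j'}^*\rangle\ge1-\lambda$ whenever $|j-j'|=1$. Exchanging $z_j$ and $z_j^*$ gives a ladder for the dual norm $\nu^*$.

Given such norms $\nu_1,\nu_2,\dots$ and a finitely supported sequence $x=(x(0),x(1),\dots)$, put
$$R_0(x)=|x(0)|,\qquad R_m(x)=\nu_m(R_{m-1}(x),x(m)),\qquad\|x\|=\lim_mR_m(x).$$
The completion is the *nested space* of $\{\nu_m\}$. We denote its unit vector basis by $\mathbf e_0,\mathbf e_1,\dots$.

**Lemma 5.** *Suppose that there are integers $K_m,n_m$ and a constant $c$ such that $\nu_m$ has a $(K_m,c/n_m)$-ladder and*
$$\sum_{l<m}(K_l+1)\le K_m\le\min\{n_m,\,c\,g(n_m)\},\qquad n_{m+1}\ge11n_m .$$
*Then $g$ is not admissible in the nested space.*

*Proof.* Place the ladder of $\nu_m$ in the coordinates $0$ and $m$, so that $z_0=\mathbf e_m$ and $z_{K_m}=\mathbf e_0$. Define the projections *of level $m$* by
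$$P_{m,j}x=\langle x,z_j^*\rangle z_j+\sum_{l>m}x(l)\mathbf e_l,\qquad0\le j\le K_m .$$
We have $|\langle x,z_j^*\rangle|\le\nu_m(x(0),x(m))\le R_m(x)$. Hence $R_m(P_{m,j}x)\le R_m(x)$, and $P_{m,j}$ has norm one. These projections preserve the coordinatewise order. They are the resolvents of countably many accretive operators with the common zero $0$.

Before time $n_1$, use $P_{1,0}$. From time $n_m$ until time $n_{m+1}$, repeat the following cycle, where $K=K_m$:

1. use each projection of level less than $m$ once;
2. use $P_{m,0},\dots,P_{m,K}$;
3. use $P_{m,K}$ another $K$ times;
4. use $P_{m,K-1},\dots,P_{m,0}$.

A cycle has at most $5K_m$ steps. The last cycle may be cut off at time $n_{m+1}$, but then all projections of level at most $m$ occur in the next $3K_m$ steps. So for $n_m\le n<n_{m+1}$, each of them occurs within $8K_m\le8c\,g(n)$ steps after $n$. We have therefore defined a $g$-control.

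Take $u=x_1=\mathbf e_0$ in (3.10), and put $X_n=nx_n$. Then $X_n\ge0$ and $X_{n+1}=\mathbf e_0+PX_n$, where $P$ is the projection used at time $n$.

Let $m$ be large and put $\beta=1-c/n_m$. Suppose that $X_n\ge\sigma\mathbf e_m$, with $\sigma\ge0$, at the start of a cycle. Part 1 preserves this bound, because the projections of lower level fix $\mathbf e_m$. After part 2 the vector is at least $\beta^K\sigma\mathbf e_0$. After part 3 it is at least $(\beta^K\sigma+K)\mathbf e_0$. After part 4 it is at least $\beta^{2K}(\sigma+K)\mathbf e_m$.

The first $\lceil n_m/K\rceil$ cycles end at some time $n\le11n_m$. At that time $X_n\ge n_m\beta^{4n_m}\mathbf e_m$, so
$$x_n(m)\ge\tfrac1{11}(1-c/n_m)^{4n_m}.$$
The right side tends to $e^{-4c}/11>0$. The coordinates of each fixed vector tend to zero, so $\{x_n\}$ does not converge in norm. $\square$

*Example 2.* Let $1<p<\infty$, and suppose that $g(n)$ is not $o(\sqrt n)$. Then $g$ is not admissible in any space containing $\ell_p$ isometrically.

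*Proof.* Take $C$ to be the copy of $\ell_p$. It is the nested space of the norms $\nu_m(s,t)=(|s|^p+|t|^p)^{1/p}$.

Along the positive arc of the unit sphere, the four coordinates of $z=(s,t)$ and $z^*=(s^{p-1},t^{p-1})$ are monotone, and each varies by 1. Divide the arc into $K$ pieces, on each of which the four variations add up to $4/K$. For neighbouring endpoints,
$$(1-\langle z_j,z_{j'}^*\rangle)+(1-\langle z_{j'},z_j^*\rangle)=\langle z_j-z_{j'},z_j^*-z_{j'}^*\rangle\le16/K^2 .$$
Both terms on the left are nonnegative, so this is a $(K,16/K^2)$-ladder.

Choose a rapidly increasing sequence $n_m$ with $\inf_m g(n_m)/\sqrt{n_m}>0$. Lemma 5 applies with $K_m=\lceil\sqrt{n_m}\rceil$. $\square$

For the last example we need rounded regular polygons. From now on, $|\cdot|$ denotes the Euclidean norm.

**Lemma 6.** *There is an absolute constant $b\in(0,1)$ with the following property. For each integer $L\ge4$ and each $\kappa\in(0,1)$, there is a norm $\nu$ as above such that:*

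*(i) $(1-L^{-2})|z|\le\nu(z)\le(1+L^{-2})|z|$;*

*(ii) $\nu^2-b\kappa|\cdot|^2$ and $(b\kappa)^{-1}|\cdot|^2-\nu^2$ are convex;*

*(iii) $\nu(s,t)^2-bs^2$ is nondecreasing in $s\ge0$;*

*(iv) $\nu$ has a $(2L+1,\,2\kappa/L^2)$-ladder.*

*Proof.* Let $w$ be the even function of period $\ell=\pi/(2L)$ given on $[0,\ell/2]$ by
$$w(\vartheta)=\begin{cases}1/\kappa,&\vartheta\le\frac\kappa{1+\kappa}\cdot\frac\ell2,\\[2pt] \kappa,&\text{otherwise.}\end{cases}$$
Its mean is 1, so its Fourier coefficients have modulus at most 1. Let $h$ be the $\ell$-periodic solution of $h''+h=w$. It is even, of class $C^{1,1}$, and has mean 1. Its Fourier series and the equality $h'(0)=0$ give
$$|h-1|\le\sum_{j\ne0}\frac1{16L^2j^2-1}\le\frac1{4L^2},\qquad|h'|\le\int_0^\ell(w+h)=\frac\pi L\le1 .$$
Put $e(\vartheta)=(\cos\vartheta,\sin\vartheta)$, and define $\nu(\rho\,e(\vartheta))=\rho\,h(\vartheta)/h(0)$ for $\rho\ge0$. The required symmetries and (i) follow at once.

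The gradient of $\nu$ is $(he+h'e')/h(0)$. The function $\nu^2/2$ is $C^{1,1}$. Almost everywhere, its Hessian in the direction $\xi e+\zeta e'$ equals
$$h(0)^{-2}\big[(h\xi+h'\zeta)^2+hw\zeta^2\big].$$
Since $\kappa\le w\le1/\kappa$, this proves (ii). In particular, $\nu$ is a norm.

For $0\le\vartheta\le\pi/2$,
$$h(0)\,\partial_s\nu=h\cos\vartheta-h'\sin\vartheta=\int_\vartheta^{\pi/2}w(\tau)\sin\tau\,d\tau .$$
The function $w$ has mean 1 on each interval $[j\ell/2,(j+1)\ell/2]$, and it is nonincreasing on $[0,\ell/2]$. Hence $\int_0^\tau w\ge\tau/2$ for all $\tau\ge0$. Also $w(\pi/2-\tau)=w(\tau)$. Integrating only over the upper half of $[\vartheta,\pi/2]$, where $\sin\tau\ge1/\sqrt2$, we get
$$h(0)\,\partial_s\nu\ge\frac{\pi/2-\vartheta}{4\sqrt2}\ge\frac{\cos\vartheta}6 .$$
This proves (iii), after decreasing $b$.

Let $z(\vartheta)$ be the unit vector of $\nu$ at angle $\vartheta$, and let $z^*(\vartheta)$ be the gradient of $\nu$ there. Variation of constants gives
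$$1-\langle z(\vartheta'),z^*(\vartheta)\rangle=\frac1{h(\vartheta')}\int_\vartheta^{\vartheta'}\sin(\vartheta'-\tau)\,w(\tau)\,d\tau .$$
The jumps of $w$ divide $[0,\pi/2]$ into $2L+1$ arcs. On each arc, $w$ times the squared length of the arc is at most $\kappa\ell^2$. So if $\vartheta,\vartheta'$ are the endpoints of an arc, in either order, the right side is at most $2\kappa/L^2$. These endpoints give the ladder in (iv). $\square$

*Example 3.* Let $g$ be unbounded. Then there is a uniformly convex and uniformly smooth norm on $\ell_2$, arbitrarily close to $|\cdot|$, such that $g$ is admissible neither in the resulting space $E$ nor in $E^*$. If $q>2$ and $g(n)$ is not $o(n^{1/q})$, then $E$ can be chosen $q$-uniformly convex.

*Proof.* **Step 1.** We construct a uniformly convex and uniformly smooth space. Let $\nu_m$ be given by Lemma 6 with parameters $L_m,\kappa_m$, which will be chosen recursively. Put
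$$K_m=2L_m+1,\qquad c_0=1,\qquad c_m=\prod_{l\le m}(b\kappa_l).$$
We require
$$L_1\ge4,\qquad L_{m+1}\ge4L_m,\qquad c_{m-1}L_m^2\ge m.\tag{4.1}$$
In particular, $\sum_{l<m}(K_l+1)\le K_m$.

Let $E$ be the nested space, and put
$$|x|_m^2=R_m(x)^2+\sum_{l>m}x(l)^2 .$$
By Lemma 6(i), the ratio $\|x\|/|x|_m$ differs from 1 by at most $2L_{m+1}^{-2}$. Taking $m=0$, we see that $E$ is $\ell_2$ with a norm that is arbitrarily close to $|\cdot|$ when $L_1$ is large. All the norms $|\cdot|_m$ lie between $|\cdot|/2$ and $2|\cdot|$. Moreover, with an absolute constant $B$,
$$\Delta_{\|\cdot\|}(x,y)\ge\Delta_{|\cdot|_m}(x,y)-BL_{m+1}^{-2}\qquad(|x|,|y|\le2),\tag{4.2}$$
and the same holds for the dual norms.

A convex function on $\mathbb R^2$ that is even in its first variable is nondecreasing in that variable on $[0,\infty)$. It therefore stays convex after the substitution $(R_{m-1}(x),x(m))$. By Lemma 6(ii) and induction, the functions
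$$|\cdot|_m^2-c_m|\cdot|^2\qquad\text{and}\qquad c_m^{-1}|\cdot|^2-|\cdot|_m^2\tag{4.3}$$
are convex. By Legendre duality, convexity of the second means that $(|\cdot|_m^*)^2-c_m|\cdot|^2$ is convex.

Hence, in both $E$ and $E^*$, unit vectors satisfy
$$\Delta(x,y)\ge c_m\Big(\frac{|x-y|^2}2-\frac B{m+1}\Big)\qquad\text{for every }m .$$
So both spaces are uniformly convex, and therefore both are uniformly smooth. The space $E^*$ is the nested space of $\{\nu_m^*\}$. Thus Lemma 5 applies to $E^*$ whenever it applies to $E$.

**Step 2.** We treat an arbitrary unbounded $g$. At stage $m$, choose $L_m$ according to (4.1). Then choose $n_m\ge\max\{K_m,11n_{m-1}\}$ with $g(n_m)\ge K_m$, where $n_0=0$, and put $\kappa_m=1/n_m$. By Lemma 6(iv), the hypotheses of Lemma 5 hold.

**Step 3.** Now let $q>2$ and $\kappa_m=L_m^{2-q}$. We show that there is $\gamma>0$, depending only on $q$, such that for $m\ge1$,
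$$\Delta_{|\cdot|_m}(x,y)\ge\gamma t^q\qquad\text{if }|x|,|y|\le2,\ \ t=|x-y|,\ \ t^{q-2}\le c_{m-1}.\tag{4.4}$$

Write $x=(x',x(m),x'')$, where $x'$ consists of the coordinates below $m$, and split $y$ in the same way. Put $R=R_{m-1}$, $v=(R(x'),x(m))$ and $\tilde v=(R(y'),y(m))$. Lemma 6(iii) gives
$$\Delta_{|\cdot|_m}(x,y)\ge\Delta_{\nu_m}(v,\tilde v)+2b\,\Delta'_R(x',y')+\tfrac12|x''-y''|^2.\tag{4.5}$$
All three terms are nonnegative.

Since $|v|,|\tilde v|\le4$, parts (i) and (ii) of Lemma 6 give, with an absolute constant $B'$,
$$\Delta_{\nu_m}(v,\tilde v)\ge\max\Big\{\frac b2L_m^{2-q}|v-\tilde v|^2,\ \frac12|v-\tilde v|^2-B'L_m^{-2}\Big\}\ge\gamma_1|v-\tilde v|^q,$$
where $\gamma_1>0$ depends only on $q$. For the last inequality, use the first entry if $|v-\tilde v|^2\le4B'L_m^{-2}$, and the second entry otherwise.

Thus (4.4) holds if $|v-\tilde v|\ge t/8$ or $|x''-y''|\ge t/2$. In the remaining case $|x'-y'|\ge t/2$, so
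$$R(x'-y')\ge t/4,\qquad|R(x')-R(y')|<t/8\le R(x'-y')/2 .$$
By (4.3), the norm $R$ on $\mathbb R^m$ has modulus of convexity $\delta_R(\epsilon)\ge c_{m-1}\epsilon^2/32$. Lemma 1 now gives
$$\Delta'_R(x',y')\ge c_{m-1}t^2/2048\ge t^q/2048.$$
With (4.5), this proves (4.4).

**Step 4.** We choose the parameters. Put $\tau_m=c_{m-1}^{1/(q-2)}$. Then $\tau_1=1$, the sequence $\tau_m$ decreases to zero, and $\tau_m$ depends only on the stages before $m$.

By assumption, there is $\epsilon>0$ such that $g(n)\ge\epsilon n^{1/q}$ for infinitely many $n$. At stage $m$, choose such an integer $n_m\ge11n_{m-1}$ and put $L_m=\lceil n_m^{1/q}\rceil$. Take $n_m$ so large that (4.1) holds, $K_m\le n_m$, and
$$BL_m^{-2}\le\min\{1/4,\ \gamma\tau_m^q/2\}.$$

Let $x,y$ be unit vectors of $E$, and put $t=|x-y|$. If $\tau_{m+1}\le t\le\tau_m$, then (4.2) and (4.4) give $\Delta(x,y)\ge\gamma t^q/2$. If $t\ge1$, then (4.2) with $m=0$ gives $\Delta(x,y)\ge t^2/4$. Hence $E$ is $q$-uniformly convex.

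Finally, $2\kappa_m/L_m^2=2L_m^{-q}\le2/n_m$, and $K_m\le5n_m^{1/q}\le5g(n_m)/\epsilon$. So Lemma 5 applies. This completes the example and the proof of Theorem 3. $\square$
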